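# The Cost of Monotone Projection for Computer Experiments With Many Inputs

Claude

*Autonomous unpublished manuscript*

A monotonic metamodel can be obtained by projecting the sample paths of a Gaussian process (GP) onto the cone of monotone functions. Grid-based implementations have a cost that is exponential in the number of inputs $d$. This article determines the worst-case cost of computing one value of the projection, up to a logarithmic factor in the exponent. Accuracy is held fixed and is measured in mean square over a uniformly distributed input. For any function with values in $[0,1]$ and any weights of bounded ratio, we show that $\exp\{O(d^{1/4}\log d)\}$ function evaluations suffice. For a sufficiently small fixed error, every randomized algorithm, adaptive or not, needs $\exp\{\Omega(d^{1/4})\}$ evaluations. The cost is polynomial in $d$ for a Matérn GP model with a bounded sum of inverse squared length scales, when the error is also averaged over data from the model. As a further consequence, the distance of a Boolean function from monotonicity can be estimated to fixed accuracy with $\exp\{O(d^{1/4}\log d)\}$ nonadaptive evaluations, which nearly matches a known lower bound. The computed values approximate the projection and need not be exactly monotone.

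KEY WORDS: Curse of dimensionality; Functional ANOVA; Gaussian process projections; Isotonic regression; Tolerant monotonicity testing.

## 1. INTRODUCTION

Physical reasoning often shows that the output of a simulator increases with its inputs. Lin and Dunson (2014) proposed using this knowledge by replacing each posterior sample path $Y$ of a GP with the closest increasing function $P_{\mathcal M}Y$. Tan (2017) adapted the idea to deterministic experiments by weighting the distance with the truncated inverse of the posterior variance. Both projections are easy to define and expensive to compute. Kim and Mak (2026) identified this expense as a main obstacle to using them with many inputs.

Three kinds of methods are available. The first is isotonic regression on a grid, for instance by repeated use of the pooled adjacent violators (PAV) algorithm along each input (Dykstra and Robertson 1982). It converges as the grid is refined (Schmid 2020), but $L$ levels per input give $L^d$ points. The second is Tan's (2017) projection onto monotone B-splines. Its convergence theorem concerns the full tensor product model, whose size is also exponential in $d$. The third kind comes from learning theory. Bounded monotone functions are well approximated by interactions of order $O(\sqrt d)$ (Bshouty and Tamon 1996; Kunsch 2019). For binary inputs and output, a nearly closest monotone function can be found in time $\exp(d^{1/2+o(1)})$ (Lange and Vasilyan 2023, building on Lange, Rubinfeld, and Vasilyan 2022). The exponent $1/2$ cannot be lowered by any method that first samples $Y$ and then predicts everywhere without further sampling (Blum, Burch, and Langford 1998; Kunsch 2019).

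A sample path, however, can be evaluated after the prediction point is known. This article asks how many evaluations of $Y$ are then needed to compute $P_{\mathcal M}Y(x)$ at a random point $x$. The answer depends on the total effect $\tau$ of the projection, which is the sum over the inputs of their total-effect variances. Suppose that $Y$ has values in $[0,1]$, that the weights have bounded ratio, and that the root mean squared error is fixed and small. We prove that for projections with $\tau\le\kappa$, where $8\le\kappa\le\sqrt d$, the number of evaluations needed in the worst case lies between

$$2^{c\sqrt\kappa-6}\qquad\text{and}\qquad d^{\,C\sqrt\kappa}.$$

Since $\tau\le\sqrt d$ always holds, the cost for arbitrary bounded functions is $\exp(d^{1/4+o(1)})$. It is polynomial in $d$ when $Y$ and the weight function have bounded total effect, even if all inputs are equally active. The upper bound also closes, up to a logarithm in the exponent, the gap between the known bounds for estimating the distance to monotonicity with nonadaptive evaluations.

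The algorithm combines several existing ideas. The first is a dimension-free bound for the distance to the monotone cone, which extends inequalities of Ferreira Pinto (2024) and Fei and Ferreira Pinto (2025). The second is Nesterov's (2004) accelerated gradient method. The third is the recursive evaluation of an iterative algorithm at one point (Parnas and Ron 2007). The new observation is that a penalty on the monotonicity violations of a *smoothed* function gives a convex problem with condition number of order $\kappa$. Hence $O(\sqrt\kappa)$ iterations suffice. Nadimpalli and Patel (2024) obtained an analogous square root saving by other means when testing whether a function depends on few inputs. Our lower bound modifies a construction of Chen et al. (2024) so that adaptive evaluations give no advantage.

Section 2 fixes notation, and Section 3 proves two inequalities for the monotone cone. Section 4 gives the algorithm and the upper and lower bounds. Section 5 treats GP models and binary responses, and Section 6 concludes. The two longer proofs are in the appendices.

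## 2. REVIEW OF WEIGHTED PROJECTION AND FUNCTIONAL ANOVA

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2([0,1]^d)$, where $d\ge2$. Let $\mathcal M$ be the closed convex cone of functions that are increasing (nondecreasing) in every input, up to changes on a null set. For a measurable weight function with $1\le w\le W$, write $\|f\|_w^2=\int wf^2$. The weighted projection is

$$P_{\mathcal M}Y=\arg\min_{f\in\mathcal M}\|Y-f\|_w^2. \tag{1}$$

Rescaling $w$ does not change (1), so $W$ bounds the ratio of the largest weight to the smallest. Lin and Dunson (2014) used $W=1$. The truncation recommended by Tan (2017) for several inputs gives $W\approx20$. The projection $g=P_{\mathcal M}Y$ satisfies

$$\langle w(g-Y),\,m-g\rangle\ge0\qquad\text{for all } m\in\mathcal M. \tag{2}$$

If $Y$ has values in $[0,1]$, then so does $g$, because truncation to $[0,1]$ preserves monotonicity and does not increase the distance to $Y$.

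Let $E_jf$ be the average of $f$ over input $j$, and let $D_jf=f-E_jf$. Write $f=\sum_uf_u$ for the orthogonal functional ANOVA decomposition, where $u$ ranges over the subsets of $\{1,\dots,d\}$. Let $x$ be uniform on $[0,1]^d$, let $x^{(j)}$ be obtained by redrawing its $j$th coordinate, and put $\Delta_jf=f(x)-f(x^{(j)})$. Then $\langle f,D_jf'\rangle=E(\Delta_jf\,\Delta_jf')/2$. The *total effect* of $f$ is

$$\tau(f)=\sum_{j=1}^d\|D_jf\|^2=\frac12\sum_{j=1}^dE(\Delta_jf)^2=\sum_u|u|\,\|f_u\|^2. \tag{3}$$

This is the variance of $f$ multiplied by its mean dimension (Liu and Owen 2006).

A *procedure with $q$ evaluations* receives a point $x$ and an independent random seed. It evaluates $Y$ and $w$ at no more than $q$ points and returns a number $\hat g(x)$. It is *nonadaptive* if these points depend only on $x$ and the seed. Its mean squared error is $E\|\hat g-P_{\mathcal M}Y\|^2$. In metamodeling, the evaluations are of a sample path and not of the simulator.

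## 3. TWO INEQUALITIES FOR THE MONOTONE CONE

The first result bounds the total effect of the projection. Part (a) is the continuous form of a standard bound for monotone Boolean functions (see Bshouty and Tamon 1996).

**Theorem 1.** Let $Y:[0,1]^d\to[0,1]$ and $w:[0,1]^d\to[1,W]$ be measurable, and let $g=P_{\mathcal M}Y$. Then

(a) $\tau(g)\le\sqrt{d/12}$;

(b) $\tau(g)^{1/2}\le\{W\tau(Y)\}^{1/2}+\tau(w)^{1/2}$.

*Proof.* If $\phi:[0,1]\to[0,1]$ is increasing and $t,t'$ are independent and uniform, then

$$\operatorname{var}\phi(t)\le\tfrac12E[\{\phi(t)-\phi(t')\}\operatorname{sign}(t-t')]=E[\phi(t)(2t-1)].$$

Applying this along each input gives $\tau(g)\le\langle g-\frac12,\sum_j(2x_j-1)\rangle\le\frac12\sqrt{d/3}$, which is (a).

For (b), take $m=E_jg\in\mathcal M$ in (2). This gives $E[\Delta_j\{w(Y-g)\}\,\Delta_jg]\ge0$. We have

$$\Delta_j\{w(Y-g)\}=w(x)(\Delta_jY-\Delta_jg)+(\Delta_jw)\,(Y-g)(x^{(j)})$$

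and $|Y-g|\le1$. Therefore,

$$E[w(x)(\Delta_jg)^2]\le E[w(x)\,\Delta_jY\,\Delta_jg]+E|\Delta_jw\,\Delta_jg|.$$

The Cauchy–Schwarz inequality and $1\le w\le W$ now give $\|D_jg\|\le\sqrt W\|D_jY\|+\|D_jw\|$. Minkowski's inequality completes the proof. ∎

The second result shows that monotonicity can be enforced one input at a time, with no loss that depends on $d$. Divide $[0,1]^d$ into $L^d$ equal cells indexed by $z\in\{0,\dots,L-1\}^d$. Let $\mathcal S$ be the space of functions that are constant on the cells. The cells serve only to define functions, and they will never be enumerated.

Let $\mathcal M_j$ be the cone of functions in $\mathcal S$ that increase in input $j$. The unweighted projection $P_j$ from $\mathcal S$ onto $\mathcal M_j$ applies the PAV algorithm to each line of $L$ cells in direction $j$. Define

$$R_jf=f-P_jf,\qquad\Phi(f)=\frac12\sum_{j=1}^d\|R_jf\|^2. \tag{4}$$

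As for any projection onto a closed convex set, $P_j$ and $R_j$ are nonexpansive, and $\|R_jf\|^2/2$ is a convex function of $f$ with gradient $R_jf$. One-dimensional isotonic regression also preserves means and the pointwise order of data vectors (Barlow et al. 1972).

**Theorem 2.** For every $f\in\mathcal S$,

$$\min_{m\in\mathcal M\cap\mathcal S}\|f-m\|^2\le\sum_{j=1}^d\|f-P_jf\|^2. \tag{5}$$

For $L=2$, this is the directed Poincaré inequality of Fei and Ferreira Pinto (2025). We follow their plan of showing that the cross terms in the squared norm of the gradient are nonnegative.

*Proof.* Let $i\ne j$. Because isotonic regression preserves order, $P_i$ maps $\mathcal M_j$ into itself. Hence

$$\|R_jP_if\|\le\|P_if-P_iP_jf\|\le\|R_jf\|.$$

Since $P_if=f-R_if$, convexity gives $\|R_jP_if\|^2\ge\|R_jf\|^2-2\langle R_jf,R_if\rangle$. Thus $\langle R_if,R_jf\rangle\ge0$, and

$$\|\nabla\Phi(f)\|^2=\Big\|\sum_jR_jf\Big\|^2\ge2\Phi(f)\qquad\text{for all } f\in\mathcal S.$$

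It follows that $\Psi=(2\Phi)^{1/2}$ has a gradient of norm at least one wherever $\Psi>0$.

Fix $0<a<1$ and let $m$ minimize $\Psi(m)+a\|m-f\|$ over the finite-dimensional space $\mathcal S$. If $\Psi(m)>0$, a short step along $-\nabla\Psi(m)$ would decrease this objective. Therefore $\Psi(m)=0$, so $m\in\mathcal M$. Comparison with the value of the objective at $f$ gives $a\|m-f\|\le\Psi(f)$. Now let $a\to1$. ∎

## 4. POINTWISE COMPUTATION OF THE WEIGHTED PROJECTION

Throughout this section, $Y$ has values in $[0,1]$, $1\le w\le W$, and $g=P_{\mathcal M}Y$. Given an accuracy $0<\varepsilon\le1/2$ and a bound $1\le\kappa\le\sqrt d$ for the total effect, set

$$\delta=\frac{\varepsilon^2}{16},\qquad\gamma=\frac{W^2}{\delta},\qquad s=\frac{\delta^2}{16W^2\kappa},\qquad L=\Big\lceil\frac{16W^2d}{\delta^2}\Big\rceil. \tag{6}$$

### 4.1 A Smoothed and Penalized Problem

Let $A$ be the orthogonal projection onto $\mathcal S$, which averages over each cell. It preserves monotonicity and commutes with every $D_j$, so $\tau(Ag)\le\tau(g)$. It is the product of commuting orthogonal projections $A_j$ that average within the $L$ intervals of input $j$. Along any line in direction $j$, the oscillations of $g$ on these intervals sum to at most one. Hence

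$$\|g-Ag\|^2\le\sum_j\|g-A_jg\|^2\le d/L. \tag{7}$$

Let $\xi$ be a random vector with independent coordinates. Each coordinate is set to zero with probability $1-s$ and is otherwise drawn uniformly from $\{0,\dots,L-1\}$. For $f\in\mathcal S$, define

$$Tf(z)=Ef(z+\xi),$$

with addition modulo $L$. In other words, $T$ redraws each input with probability $s$ and averages. It is a self-adjoint contraction, it preserves monotonicity, and it multiplies $f_u$ by $(1-s)^{|u|}$. By (3),

$$\|f-Tf\|^2\le s\,\tau(f),\qquad\tau(Tf)\le\|f\|^2/s. \tag{8}$$

We replace (1) with the unconstrained minimization over $h\in\mathcal S$ of

$$J(h)=\frac12\|Th-Y\|_w^2+\gamma\,\Phi(Th)+\frac\delta2\|h\|^2. \tag{9}$$

Its gradient is

$$\nabla J(h)=\delta h+TF(Th),\qquad F(f)=A[w(f-Y)]+\gamma\sum_{j=1}^dR_jf. \tag{10}$$

**Lemma 1.** Let $\beta=W+\delta+\gamma/s$. For all $h,e\in\mathcal S$,

$$\frac\delta2\|e\|^2\le J(h+e)-J(h)-\langle\nabla J(h),e\rangle\le\frac\beta2\|e\|^2. \tag{11}$$

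The minimizer $h^*$ of $J$ satisfies

$$\|Th^*-g\|^2\le\frac\delta2\Big[5+\{\tau(g)/\kappa\}^{1/2}\Big]. \tag{12}$$

*Proof.* The lower bound in (11) holds because the first two terms of $J$ are convex. For the upper bound, note that $P_jf+E_je\in\mathcal M_j$, so $\|R_j(f+e)\|\le\|R_jf+D_je\|$. Since $E_jR_jf=0$, squaring and summing over $j$ gives

$$\Phi(f+e)\le\Phi(f)+\langle\nabla\Phi(f),e\rangle+\tau(e)/2.$$

Apply this with $Th$ and $Te$ in place of $f$ and $e$, and use (8). The other two terms of $J$ contribute at most $(W+\delta)\|e\|^2/2$. This proves (11).

Next write $Q(f)=\|f-Y\|_w^2/2$. For $f\in\mathcal S$, let $m$ attain the minimum in (5). By (2), (5), and $|w(g-Y)|\le W$,

$$\begin{aligned}Q(f)-Q(g)&=\tfrac12\|f-g\|_w^2+\langle w(g-Y),m-g\rangle+\langle w(g-Y),f-m\rangle\\&\ge\tfrac12\|f-g\|^2-W\sqrt{2\Phi(f)}.\end{aligned}$$

Take $f=Th^*$ and use $\gamma\Phi-W\sqrt{2\Phi}\ge-W^2/(2\gamma)=-\delta/2$. This gives

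$$J(h^*)-Q(g)\ge\tfrac12\|Th^*-g\|^2-\delta/2.$$

On the other hand, $TAg$ is increasing and has values in $[0,1]$, so $\Phi(TAg)=0$. By (7) and (8),

$$J(Ag)-Q(g)\le W\|TAg-g\|+\delta/2\le W\big\{\sqrt{d/L}+\sqrt{s\,\tau(g)}\big\}+\delta/2.$$

Since $J(h^*)\le J(Ag)$, the choices in (6) give (12). ∎

The condition number $\beta/\delta$ is at most $18W^4\kappa/\delta^4$. It involves neither $L$ nor, except through $\kappa$, the number of inputs.

### 4.2 Algorithm

We minimize $J$ by accelerated gradient descent, with Monte Carlo averages in place of $T$ and $A$. Set

$$\alpha=\sqrt{\delta/\beta},\quad\Lambda=W+\gamma d,\quad N=\Big\lceil\frac{72^2\Lambda^2W}{\alpha^2\delta^3}\Big\rceil,\quad K=\Big\lceil\frac2\alpha\log\frac{4W}\delta\Big\rceil. \tag{13}$$

Random copies of $T$ and $A$ are defined by

$$\hat Tf(z)=\frac1N\sum_{i=1}^Nf(z+\xi^i),\qquad\hat A\phi(z)=\frac1N\sum_{i=1}^N\phi\Big(\frac{z+u^i}L\Big), \tag{14}$$

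where the $\xi^i$ are independent copies of $\xi$ and the $u^i$ are independent and uniform on $[0,1)^d$. The same draws are used at every cell $z$. The algorithm has four steps.

1. Draw independent copies $\hat T_t,\hat T_t',\hat A_t$ for $t=0,\dots,K-1$, and one more copy $\hat T_K$. Let $\hat F_t$ be the map $F$ in (10) with $A$ replaced by $\hat A_t$.

2. Define functions $h_t,v_t\in\mathcal S$, without tabulating them, by $h_0=v_0=0$ and
$$\begin{aligned}y_t&=(h_t+\alpha v_t)/(1+\alpha),&G_t&=\delta y_t+\hat T_t'\hat F_t(\hat T_ty_t),\\h_{t+1}&=y_t-G_t/\beta,&v_{t+1}&=(1-\alpha)v_t+\alpha y_t-\alpha G_t/\delta.\end{aligned} \tag{15}$$

3. Given $x$, find its cell $z$. Compute $\hat T_Kh_K(z)$ by evaluating (15) recursively, only at the cells that are needed. Each term $R_j$ requires one run of the PAV algorithm on $L$ numbers.

4. Return this value, truncated to $[0,1]$, as $\hat g(x)$.

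The following is our main result. Its proof is in Appendix A.

**Theorem 3.** Let $0<\varepsilon\le1/2$, $W\ge1$, and $1\le\kappa\le\sqrt d$. Let $Y:[0,1]^d\to[0,1]$ and $w:[0,1]^d\to[1,W]$ be measurable functions, which may be random if they are independent of Step 1. If $E\tau(P_{\mathcal M}Y)\le\kappa$, then

$$E\|\hat g-P_{\mathcal M}Y\|^2\le\varepsilon^2.$$

The algorithm is nonadaptive. For each $x$, its number of evaluations and arithmetic operations is at most

$$\exp\big\{CW^2\varepsilon^{-4}\log(W/\varepsilon)\,\sqrt\kappa\,\log(dW/\varepsilon)\big\}, \tag{16}$$

where $C$ is an absolute constant. Apart from the evaluation of $Y$ and $w$, its storage is polynomial in $d$, $W$, and $1/\varepsilon$.

For fixed $\varepsilon$ and $W$, the bound (16) is $d^{O(\sqrt\kappa)}$. By Theorem 1(a), the choice $\kappa=\sqrt d$ is always valid. It gives the cost $\exp\{O(d^{1/4}\log d)\}$ with no smoothness assumption on $Y$ or $w$. By Theorem 1(b), the cost is polynomial in $d$ whenever $\tau(Y)$ and $\tau(w)$ are bounded.

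**Remark 1.** Predictions at finitely many points can be made exactly monotone. Suppose that the points are independent of $Y$, $w$, and Step 1, and that each is marginally uniform. They may depend on one another, and they may lie on a common line parallel to an axis. Replace the vector of values of $\hat g$ with its isotonic regression under the coordinatewise order of the points. The vector of values of $g$ is isotonic, so the sum of squared errors cannot increase. The expected average squared error therefore remains at most $\varepsilon^2$.

### 4.3 Lower Bound

The next theorem shows that the factor $\sqrt\kappa$ in (16) cannot be improved, even for unweighted projection and adaptive procedures. Its proof is in Appendix B.

**Theorem 4.** Let $w\equiv1$ and $8\le\kappa\le\sqrt d$. Suppose that a possibly adaptive procedure with $q$ evaluations satisfies $E\|\hat g-P_{\mathcal M}Y\|^2\le2^{-22}$ for every measurable $Y:[0,1]^d\to\{0,1\}$ with $\tau(Y)\le\kappa$. Then

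$$q\ge2^{\sqrt{\lfloor\kappa\rfloor}/4-6}. \tag{17}$$

By Theorem 1(b), these functions satisfy the hypothesis of Theorem 3. Let $q(d,\varepsilon)$ be the least number of evaluations that gives mean squared error at most $\varepsilon^2$ for the unweighted projection of every $Y$ with values in $[0,1]$. Take $\kappa=\sqrt d$ in both theorems. For fixed $\varepsilon\le2^{-11}$ and all large $d$, we obtain

$$c\,d^{1/4}\le\log q(d,\varepsilon)\le C_\varepsilon\,d^{1/4}\log d, \tag{18}$$

where $c>0$ is an absolute constant.

## 5. EXAMPLES

### 5.1 Example 1: Weighted Projection of a Gaussian Process

Consider the model used by Tan (2017), with its parameters held fixed. The prior is a GP with constant mean, variance $\sigma^2$, and correlation

$$\prod_{j=1}^d(1+\rho_j)e^{-\rho_j},\qquad\rho_j=\sqrt6\,|x_j-x_j'|/\theta_j.$$

Let $Y$ be a posterior sample path given outputs at any fixed design of $n$ points, and let $\sigma_n^2(x)$ be the posterior variance. The weight is proportional to $1/\max\{\sigma_n^2(x),B\}$, where $0<B\le\sigma^2$. Put

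$$W=\sigma^2/B,\qquad\Theta=\sum_{j=1}^d\theta_j^{-2}.$$

A bound on $\Theta$ does not require that a few inputs dominate. For instance, $\theta_1=\dots=\theta_d=\sqrt d$ gives $\Theta=1$.

**Corollary 1.** Suppose that the data are generated by this model, and let $0<\varepsilon\le1/2$. There is a nonadaptive procedure with

$$q\le d^{\,C(\varepsilon,W)\sqrt{1+\min(\Theta,\sqrt d)}}$$

evaluations such that $E\|\hat g-P_{\mathcal M}Y\|^2\le\varepsilon^2\sigma^2$. The expectation is over the data, the sample path, and the seed. Including simulation of the path, one value $\hat g(x)$ costs $O\{d(n+q)^3\}$ operations, with $q$ taken equal to this bound. The cost is thus polynomial in $n$ and $d$ when $\varepsilon$, $W$, and $\Theta$ are fixed.

*Proof.* We may assume that the prior mean is zero and $\sigma=1$. Averaged over the data, $Y$ has the prior distribution. Since $1-(1+\rho)e^{-\rho}\le\rho^2/2$ and $E(x_j-x_j')^2=1/6$ for independent uniform coordinates, (3) gives $E\tau(Y)\le\Theta/2$.

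The quantity $\{\sigma_n(x)-\sigma_n(x')\}^2$ is at most the posterior variance of $Y(x)-Y(x')$, which is at most its prior variance. Hence $\tau(\sigma_n)\le\Theta/2$. The weight $w=1/\max(\sigma_n^2,1/W)$ lies in $[1,W]$ and is a $2W^{3/2}$-Lipschitz function of $\sigma_n$. Therefore $\tau(w)\le2W^3\Theta$.

Let $a=2\sqrt W/\varepsilon$, and let $Y_a$ be $Y$ truncated to $[-a,a]$. Since $|Y-Y_a|\le Y^2/(4a)$, we have $E\|Y-Y_a\|^2\le a^{-2}$. The projection is nonexpansive in $\|\cdot\|_w$, so

$$E\|P_{\mathcal M}Y-P_{\mathcal M}Y_a\|^2\le W/a^2=\varepsilon^2/4.$$

The function $\tilde Y=(Y_a+a)/(2a)$ has values in $[0,1]$ and satisfies $\tau(\tilde Y)\le\tau(Y)$. Theorem 1(b) gives $E\tau(P_{\mathcal M}\tilde Y)\le5W^3\Theta$. Apply Theorem 3 to $\tilde Y$ with accuracy $\varepsilon/(4a)$ and $\kappa=\min(\sqrt d,\,1+5W^3\Theta)$, and undo the rescaling. The evaluation points are known in advance, so the path can be simulated at them with one Cholesky factorization. ∎

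By Jensen's inequality, the same error bound holds for the point predictor obtained by averaging over the posterior.

### 5.2 Example 2: Distance of a Binary Response From Monotonicity

Before imposing monotonicity, one may wish to measure how badly it fails. For $f:\{0,1\}^d\to\{0,1\}$, let $\operatorname{dist}(f)$ be the smallest fraction of values that must be changed to make $f$ increasing. Estimating this quantity is known as tolerant monotonicity testing. For a small fixed additive error, Chen et al. (2024) proved that nonadaptive estimators need $\exp\{\Omega(d^{1/4})\}$ evaluations. The best earlier upper bound known to us is $\exp(d^{1/2+o(1)})$ (see Lange and Vasilyan 2023).

**Corollary 2.** For every fixed $0<\varepsilon\le1/2$, $\operatorname{dist}(f)$ can be estimated with root mean squared error at most $\varepsilon$ using $\exp\{O(d^{1/4}\log d)\}$ nonadaptive evaluations and arithmetic operations.

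*Proof.* Regard $f$ as a function $Y$ that is constant on the $2^d$ subcubes of side $1/2$, and let $g$ be its unweighted projection. Averaging over these subcubes preserves $\mathcal M$ and fixes $Y$, so $g$ is also constant on them.

By (2), $\int Y=\int g$, and $\int_\Omega Y\le\int_\Omega g$ for every set $\Omega$ with an increasing indicator. Equality holds for $\Omega=\{g>1/2\}$, because $g-t1_\Omega$ is then increasing for small $t>0$. Consequently,

$$\int|Y-1_\Omega|=\int Y+\int_\Omega(1-2Y)\ge\int g+\int_\Omega(1-2g)\ge\int\min(g,1-g),$$

with equality for $\Omega=\{g>1/2\}$. Thus $\operatorname{dist}(f)=\int\min(g,1-g)$.

Apply Theorem 3 with accuracy $\varepsilon/2$ and $\kappa=\sqrt d$, and average $\min(\hat g,1-\hat g)$ over $\lceil\varepsilon^{-2}\rceil$ independent uniform points. The approximation error and the sampling error are each at most $\varepsilon/2$ in root mean square. ∎

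## 6. CONCLUSIONS

Computing a value of the monotone projection does not require a cost that is exponential in the number of inputs. For bounded functions, weights of bounded ratio, and a small fixed mean squared error, the worst-case cost is $\exp(d^{1/4+o(1)})$. It is polynomial in $d$ when the total effect of the projection is bounded, as it is on average for the truncated GP paths of Section 5.1.

The results have three limitations. First, the constant in the exponent of (16) is very large, so the algorithm is not a practical replacement for splines when there are a few inputs. Second, the error is an average over the input region. Nothing is asserted at a particular point, such as a design point, and exact monotonicity is obtained only on finite sets of prediction points. Third, the upper and lower bounds differ by a factor $\log d$ in the exponent. It would be useful to know whether bounded total effect permits a cost whose degree in $d$ is independent of the accuracy.

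## APPENDIX A: PROOF OF THEOREM 3

We first condition on $Y$ and $w$. Write $J^*=J(h^*)$ and

$$H(h,v)=J(h)-J^*+\frac\delta2\|v-h^*\|^2.$$

Since $\delta\|h^*\|^2/2\le J^*\le J(0)\le W/2$, we have

$$\|h^*\|\le\sqrt{W/\delta},\qquad H(0,0)\le W/2. \tag{A.1}$$

By (11), both $h$ and $v$ are within $\{2H(h,v)/\delta\}^{1/2}$ of $h^*$.

*One exact step.* This part is Nesterov's argument. Let $(h^+,v^+)$ be obtained from $(h,v)$ by (15), using the exact gradient $G=\nabla J(y)$. By (11),

$$J(h^+)\le J(y)-\|G\|^2/(2\beta).$$

Put $p=(1-\alpha)v+\alpha y-h^*$. Since $\alpha^2=\delta/\beta$,

$$\frac\delta2\|v^+-h^*\|^2=\frac\delta2\|p\|^2-\alpha\langle G,p\rangle+\frac{\|G\|^2}{2\beta}.$$

Convexity gives $\|p\|^2\le(1-\alpha)\|v-h^*\|^2+\alpha\|y-h^*\|^2$. The identity $\alpha(v-y)=y-h$ gives $\alpha p=(1-\alpha)(y-h)+\alpha(y-h^*)$. Therefore,

$$\begin{aligned}H(h^+,v^+)+J^*\le{}&(1-\alpha)\Big[J(y)+\langle G,h-y\rangle+\frac\delta2\|v-h^*\|^2\Big]\\&+\alpha\Big[J(y)+\langle G,h^*-y\rangle+\frac\delta2\|y-h^*\|^2\Big].\end{aligned}$$

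By (11), the first bracket is at most $H(h,v)+J^*$ and the second is at most $J^*$. Hence $H(h^+,v^+)\le(1-\alpha)H(h,v)$.

*Effect of a gradient error.* Inequality (11) implies $\|\nabla J\|^2\le2\beta(J-J^*)$. Together with (11), this shows that $(J-J^*)^{1/2}$ is Lipschitz with constant $\sqrt{\beta/2}$. Replacing $G$ with $G+e$ moves $h^+$ by $\|e\|/\beta$ and $v^+$ by $\alpha\|e\|/\delta$. It therefore changes $H(h^+,v^+)^{1/2}$ by at most $\|e\|/\sqrt\beta\le\|e\|$. With $H_t=H(h_t,v_t)$ and $e_t=G_t-\nabla J(y_t)$, we obtain

$$H_{t+1}^{1/2}\le(1-\alpha/2)H_t^{1/2}+\|e_t\|. \tag{A.2}$$

*Size of the gradient error.* For functions that are independent of the draws in (14),

$$E\|\hat Tf-Tf\|^2\le\|f\|^2/N,\qquad E\|\hat A\phi-A\phi\|^2\le\|\phi\|^2/N. \tag{A.3}$$

Every $\hat T$ is a contraction, since it is an average of shifts. Both $F$ and $\hat F_t$ are $\Lambda$-Lipschitz, and $\|F(0)\|\le W$. Write

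$$e_t=\hat T_t'\big[\hat F_t(\hat T_ty_t)-\hat F_t(Ty_t)\big]+\hat T_t'(\hat A_t-A)\big[w(Ty_t-Y)\big]+(\hat T_t'-T)F(Ty_t).$$

The function $y_t$ depends only on earlier draws. By (A.3), each of the three terms has conditional root mean squared norm at most $\Lambda(1+\|y_t\|)/\sqrt N$.

Let $r_t=(EH_t)^{1/2}$, and suppose that $r_t\le\sqrt{W/2}$, as holds for $t=0$. Since $y_t$ is a convex combination of $h_t$ and $v_t$, (A.1) gives $(E\|y_t\|^2)^{1/2}\le2\sqrt{W/\delta}$. By (13),

$$(E\|e_t\|^2)^{1/2}\le9\Lambda\sqrt{W/(\delta N)}\le\alpha\delta/8.$$

Then (A.2) gives $r_{t+1}\le(1-\alpha/2)r_t+\alpha\delta/8\le\sqrt{W/2}$. By induction, this recursion holds for all $t$, and

$$r_K\le e^{-\alpha K/2}\sqrt{W/2}+\delta/4\le\delta/2.$$

*Total error.* Decompose

$$\hat T_Kh_K-g=\hat T_K(h_K-h^*)+(\hat T_K-T)h^*+(Th^*-g).$$

The first term has root mean squared norm at most $\sqrt{2/\delta}\,r_K\le\varepsilon/4$. By (A.1) and (A.3), that of the second is at most $\sqrt{W/(\delta N)}\le\varepsilon/4$. Now average over $Y$ and $w$ as well. By (12) and Jensen's inequality, the third term has root mean squared norm at most $\sqrt{3\delta}\le\varepsilon/2$. The truncation in Step 4 cannot increase the error. This proves the error bound.

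*Cost.* The value of $(h_{t+1},v_{t+1})$ at one cell requires the values of $(h_t,v_t)$ at no more than $1+dLN^2$ cells. It also requires $N^2$ evaluations of $Y$ and $w$ and a number of operations that is polynomial in $d$, $L$, and $N$. All these cells and points are determined by the starting cell and the draws, so the algorithm is nonadaptive.

The recursion has depth $K$, so its total cost is $(dLN)^{O(K)}$. By (6) and (13), $L$ and $N$ are bounded by polynomials in $dW/\varepsilon$, and

$$K=O\{W^2\varepsilon^{-4}\sqrt\kappa\,\log(W/\varepsilon)\}.$$

This gives (16). A depth-first evaluation stores the draws and a polynomial number of values at each of the $K$ levels. ∎

## APPENDIX B: PROOF OF THEOREM 4

The construction uses Talagrand's (1996) random monotone functions together with a threshold on a second set of inputs, as in Chen et al. (2024). Here each term has its own second set, and a term is invisible except where its threshold is met. This prevents an adaptive search for the term.

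*Construction.* Put

$$k=\lfloor\kappa\rfloor,\quad r=\sqrt k/4,\quad\nu=2^{-8},\quad M=\nu2^k,\quad\varepsilon=2^{-11}.$$

Then $M$ is a positive integer and $2k\le k^2\le d$. Let $b(x)=\{j:x_j>1/2\}$. For $l=1,\dots,M$, let $(U_l,V_l)$ be independent uniformly chosen pairs of disjoint $k$-element subsets of $\{1,\dots,d\}$.

Call pair $l$ *active* at $x$ if $U_l\subset b(x)$. An active pair is *visible* if $|V_l\cap b(x)|\le k/2-r$, and it is *hidden* if $|V_l\cap b(x)|\ge k/2$. Set $Y(x)=1$ if some pair is visible at $x$, and $Y(x)=0$ otherwise.

For any fixed pairs, the event that pair $l$ is visible depends on $2k$ inputs and has probability at most $2^{-k}$. Hence (3) gives $\tau(Y)\le2kM2^{-k}\le\kappa$. The same bound holds for the function $Y'$ built from pairs $2,\dots,M$ alone.

Below, $x$ is uniform, and expectations are over $x$, the pairs, and the seed. Let $Z$ be the number of pairs that are active at $x$, and let $\pi(x)=P\{U_1\subset b(x)\mid x\}$. Then $EZ=\nu$. Also,

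$$E\,2^{|U_1\cap U_2|}=E\sum_{S\subset U_1}1(S\subset U_2)\le(1+k/d)^k\le e$$

for independent uniform $k$-element sets $U_1$ and $U_2$. Therefore,

$$E\,Z(Z-1)\le M^2E\,\pi(x)^2\le e\nu^2. \tag{B.1}$$

*The projection detects hidden pairs.* Let $g=P_{\mathcal M}Y$. The function $g\,1(Z\ge1)$ is increasing in $x$ and is at least as close to $Y$ as $g$ is. By uniqueness of the projection, $g=0$ almost everywhere on $\{Z=0\}$. By (2), $\int g=\int Y$.

A sum $X$ of $k$ independent random signs has $EX^4\le3k^2$. The Paley–Zygmund inequality and symmetry give $P(X\le-\sqrt k/2)\ge3/32$. An active pair is therefore visible with probability at least $3/32$. By Bonferroni's inequality and (B.1),

$$E\,g(x)=E\,Y(x)\ge3\nu/32-e\nu^2/2.$$

Fix the pairs and condition on pair $l$ being active. The coordinates of $x$ remain independent. The event that pair $l$ is hidden is increasing in $x$ and has conditional probability at least $1/2$. Increasing functions of independent variables are nonnegatively correlated (Harris 1960). Summing over $l$, we obtain

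$$\sum_lE[g(x)\,1(l\text{ is hidden})]\ge\tfrac12E[g(x)Z]\ge\tfrac12E\,g(x).$$

Let $\mathcal H$ be the event that exactly one pair is active at $x$ and that it is hidden. The event $Z\ge2$ contributes at most $E\,Z(Z-1)$ to the left side above. Hence

$$E[g(x)1_{\mathcal H}]\ge3\nu/64-5e\nu^2/4\ge\nu/32.$$

We may assume that the output $\hat g$ of the procedure lies in $[0,1]$. Since $P(\mathcal H)\le\nu$, the assumed accuracy and the Cauchy–Schwarz inequality give

$$E[\hat g(x)1_{\mathcal H}]\ge\nu/32-\varepsilon\sqrt\nu. \tag{B.2}$$

*An evaluation rarely detects a hidden pair.* We claim that for any two fixed points $x$ and $y$,

$$P(\text{pair 1 is hidden at }x\text{ and visible at }y)\le2^{-r}\pi(x). \tag{B.3}$$

Condition on pair 1 being hidden at $x$, on $V_1\setminus b(x)$, and on $\Gamma=(U_1\cup V_1)\cap b(x)$. Then $U_1$ is a uniform $k$-element subset of $\Gamma$, and $|\Gamma|\le2k$. If the pair is visible at $y$, the set $\Gamma\setminus b(y)$ has at least $r$ elements and is disjoint from $U_1$. This has conditional probability at most $(1-k/|\Gamma|)^r\le2^{-r}$, which proves (B.3).

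Run the procedure on $Y'$ with the same $x$ and seed, and call its output $\hat g'(x)$. Its evaluation points are independent of pair 1. Unless pair 1 is visible at one of them, the runs on $Y$ and $Y'$ receive the same answers and return the same output. Let $Z'$ count the active pairs among $2,\dots,M$. By symmetry and (B.3),

$$\begin{aligned}E[\hat g(x)1_{\mathcal H}]&=M\,E[\hat g(x)\,1(\text{pair 1 is hidden at }x)\,1(Z'=0)]\\&\le M\,E[\hat g'(x)\,1(Z'=0)\,\pi(x)]+\nu q2^{-r}.\end{aligned}$$

The projection of $Y'$ vanishes on $\{Z'=0\}$, so $E[\hat g'(x)^2\,1(Z'=0)]\le\varepsilon^2$. By (B.1) and the Cauchy–Schwarz inequality, the first term on the last line is at most $\sqrt e\,\nu\varepsilon$. Combining this with (B.2) gives

$$q2^{-r}\ge1/32-(16+\sqrt e)\,\varepsilon\ge1/64,$$

which is (17). ∎
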